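# A DETERMINANTAL BUDGET ALLOCATION FOR NORMAL RANKING AND SELECTION WITH COMMON RANDOM NUMBERS AND UNKNOWN COVARIANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With common random numbers, a ranking and selection method must decide which of its $k$ alternatives share each random seed, so its budget is divided among $2^k-1$ groups. We study this problem for jointly normal outputs with a nonsingular covariance matrix and a unique best alternative. Let $G$ be the covariance matrix of the differences from the best alternative, each divided by its mean gap. It factors uniquely as $G=C\Lambda C$, with $C$ a correlation matrix and $\Lambda$ diagonal. Put $H=\operatorname{tr}\Lambda$ and $g=\max_aG_{aa}$. We prove that no adaptive policy drives the Bayesian probability of false selection to zero at an exponential rate above $1/(2H)$, even if the covariances are known. A procedure that knows neither means nor covariances, and draws its groups from a mixture of determinantal point processes, attains at least $1/(2H+2V+k)$, where $V\le\min\{H,2\sqrt{Hg/\pi}\}$. The two bounds agree to first order when $H$ is large compared with $k$ and $g$.

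## 1 INTRODUCTION

Ranking and selection (R&S) uses simulation to find the alternative with the largest mean in a finite set. Two standard devices reduce its cost. One is to allocate the budget unevenly, as in the optimal computing budget allocation (OCBA) method (Chen et al. 2000). The other is to run several alternatives on the same seed, known as common random numbers (CRN), so that shared noise cancels in comparisons.

For independent sampling, optimal allocation is well understood. Glynn and Juneja (2004) optimized the decay rate of the frequentist probability of false selection (PFS), and Russo (2020) did so for its Bayesian counterpart. Ryzhov (2016) asked whether unknown variances change the answer. Du, Gao, and Ryzhov (2025) showed that they do, and found the optimal allocation. Jourdan et al. (2023) treated the fixed-confidence version, and Du, Ryzhov, and Gao (2025) covered multi-parameter exponential families. All of these works take the alternatives to be independent.

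Much less is known under CRN. Fu et al. (2007) derived the allocation for two correlated alternatives and an approximation for more, treating the covariances as given. Chick and Inoue (2001) and Görder and Kolonko (2019) developed Bayesian procedures for unknown covariances, based on approximations. Kim and Nelson (2001) and Saad et al. (2023) gave valid elimination procedures whose costs depend on the variances of pairwise differences. In multifidelity estimation, the optimal use of shared inputs has been formulated as a convex program with one variable per group of models (Schaden and Ullmann 2020; Croci et al. 2023). These results leave open how much CRN can save in R&S, which alternatives should share a seed, and what it costs to learn the covariance matrix.

This research addresses the three questions for normal outputs with a nonsingular covariance matrix and a unique best alternative. We measure cost by the reciprocal of the decay rate of the Bayesian PFS.

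1. With known covariances, the optimal cost lies between $2H$ and $2H+2V\le4H$. Here $H$ is the value of a convex problem over correlation matrices of order $k-1$, and $V$ accounts for the runs of the best alternative. The lower bound covers all policies, including those that return to old seeds after seeing their outputs. The number $H$ can be smaller than the sum of the pairwise costs by a factor of order $k$.
2. The upper bound comes from an explicit allocation. Among groups of a given size, it weights each group by a principal minor of a rescaled covariance matrix.
3. Not knowing the $k(k+1)/2$ covariance parameters adds at most $k$ to the cost, and it can add nearly $k-1$. A sequential procedure that is given no parameters has cost at most $2H+2V+k$.

The analysis for independent sampling does not carry over. There, each comparison involves two alternatives, and the optimum balances $k-1$ pairwise rates. Under CRN, every alternative is a control variate for the others, so the rate does not separate into pairs. We instead construct a lower bound and an allocation from the same matrix factorization. That factorization is known in differential privacy (Denisov et al. 2022), and the expectation formula we use for determinantal point processes (DPPs) appears in Mutný et al. (2020). The step we believe to be new is to integrate the DPP over its scale. This produces exactly the matrix square root that the lower bound calls for.

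Section 2 formulates the problem. Section 3 derives the convergence rate and bounds it for all policies. Section 4 constructs the allocation, Section 5 discusses its implementation, and Section 6 concludes.

## 2 PROBLEM FORMULATION

There are $k\ge2$ alternatives. Running alternative $a$ on seed $t$ costs one unit and reveals $Y_{at}$. The vectors $Y_t=(Y_{1t},\dots,Y_{kt})^\top$ are independent $N(\mu,\Sigma)$. Throughout, $\Sigma$ is positive definite and $a^*\triangleq\arg\max_a\mu_a$ is unique. Write $\mathscr A$ for the set of the other alternatives, and $\Delta_a\triangleq\mu_{a^*}-\mu_a$. Almost sure statements refer to the fixed true parameter $\theta=(\mu,\Sigma)$.

A *policy* makes at most $n$ runs, one at a time. Each run reveals a new entry, either on a seed already opened or on the next unopened seed. The choice may depend on $n$, on all earlier outputs, and on external randomization. Let $N_S$ be the number of seeds on which exactly the nonempty set $S$ of alternatives has been run, so that $\sum_S|S|N_S\le n$.

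The prior $\Pi$ is proper and has a continuous, positive density over all pairs $\theta'=(\mu',\Sigma')$ with $\Sigma'$ positive definite. The normal-inverse-Wishart prior is an example. When covariances are known, $\Sigma'=\Sigma$ and the density is over $\mu'$ alone. With $\mathbb P_n$ the posterior, define

$$PFS_n\triangleq\min_b\ \mathbb P_n\Big(\bigcup_{a\ne b}\{\mu'_b\le\mu'_a\}\Big).\tag{1}$$

Thus we select the alternative most likely to be best. Lower bounds on (1) apply to every other selection rule as well.

### 2.1 Independent Sampling

Suppose that no seeds are shared, and alternative $a$ has variance $\sigma_a^2$ and receives a fraction $p_a$ of the budget. Du, Gao, and Ryzhov (2025) showed that under unknown variances the Bayesian PFS decays at the rate

$$\min_{a\in\mathscr A}\min_x\Big[\frac{p_a}{2}\log\Big(1+\frac{(\mu_a-x)^2}{\sigma_a^2}\Big)+\frac{p_{a^*}}{2}\log\Big(1+\frac{(\mu_{a^*}-x)^2}{\sigma_{a^*}^2}\Big)\Big].\tag{2}$$

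When $p_{a^*}\gg p_a$, the optimal $p_a$ is approximately proportional to $1/\log(1+\Delta_a^2/\sigma_a^2)$. This replaces the OCBA weight $\sigma_a^2/\Delta_a^2$, and it agrees with the limiting ratios of expected improvement (Ryzhov 2016).

### 2.2 Allocations under CRN

An *allocation* is a vector $p=(p_S)$ of nonnegative numbers with $\sum_S|S|p_S=1$. For $d\in\mathbb R^k$, let

$$q_S(d)\triangleq d_S^\top\Sigma_S^{-1}d_S=\max_{c\ne0,\ \operatorname{supp}c\subseteq S}\frac{(c^\top d)^2}{c^\top\Sigma c}.\tag{3}$$

A set subscript denotes a subvector or principal submatrix, taken before inversion. The second expression shows that $q_S(d)$ increases with $S$. The shifts of $\mu$ under which $a^*$ is no longer the unique best form the set

$$\mathscr D\triangleq\{d:\ d_a-d_{a^*}\ge\Delta_a\text{ for some }a\in\mathscr A\}.$$

Define

$$\mathscr R(p)\triangleq\inf_{d\in\mathscr D}\sum_S\frac{p_S}{2}\log(1+q_S(d)),\qquad \mathscr R^0(p)\triangleq\inf_{d\in\mathscr D}\sum_S\frac{p_S}{2}q_S(d).\tag{4}$$

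Both functions are upper semicontinuous, so their maxima exist. Put $T^0\triangleq1/\max_p\mathscr R^0(p)$.

The function $\mathscr R^0$ describes known covariances. Under a static allocation that samples every alternative, the generalized least squares estimator of $\mu$ is normal, and its precision matrix has quadratic form $\sum_SN_Sq_S$. Hence $\mathscr R^0(p)$ is also the frequentist exponent of selection by that estimator.

## 3 CONVERGENCE RATE OF BAYESIAN PFS UNDER CRN

The likelihood is the product, over seeds, of the normal densities of the revealed subvectors. Let $\ell_n(\theta')$ be the log-likelihood ratio of $\theta'$ to $\theta$, and let $Z_n\triangleq\int e^{\ell_n}\,d\Pi$. The first lemma bounds the posterior using a single competing parameter.

**Lemma 1** Under any policy, almost surely, $\log Z_n=o(n)$, and for every $\theta'=(\mu+d,\Sigma')$ in the parameter space with $d\in\mathscr D$,

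$$-\log PFS_n\le\max\{-\ell_n(\theta'),0\}+o(n).$$

*Proof.* Since $\mathbb EZ_n\le1$, Markov's inequality and the Borel–Cantelli lemma give $Z_n\le n^2$ eventually.

Fix any parameter $\theta'$ and an open set $O$ whose closure contains it. Near $\theta'$, the log-density of any subvector of $Y_t$ has a parameter gradient bounded by a constant times $1+|Y_t|^2$. At most $n$ seeds are opened, and $\sum_{t\le n}(1+|Y_t|^2)=O(n)$ almost surely. Hence, for small $\varepsilon$, we have $\ell_n\ge\ell_n(\theta')-c\varepsilon n$ within distance $\varepsilon$ of $\theta'$, with $c$ independent of $\varepsilon$ and $n$. The part of $O$ within this distance has positive prior mass. Since $\varepsilon$ is arbitrary,

$$\log\int_Oe^{\ell_n}\,d\Pi\ge\ell_n(\theta')-o(n).$$

First take $\theta'=\theta$ and $O=\{a^*\text{ is the unique best}\}$. This gives $\log Z_n=o(n)$, and shows that every term $b\ne a^*$ in (1) is at least $e^{-o(n)}$. For the term $b=a^*$, take $O=\{\mu'_a>\mu'_{a^*}\text{ for some }a\}$. ∎

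We use two kinds of competitors. The first shifts only the mean. The second also inflates the covariance in the direction of the shift.

**Lemma 2** (a) Under any policy, almost surely, for every $d$,

$$\ell_n(\mu+d,\Sigma)=-\frac12\sum_SN_Sq_S(d)+o(n).$$

(b) A seed $t$ on which the set $S$ was run contributes to $\ell_n(\mu+d,\Sigma+dd^\top)$ the term

$$-\frac12\log(1+q)-\frac12+\frac{(1+z)^2}{2(1+q)},\qquad q=q_S(d),\quad z=d_S^\top\Sigma_S^{-1}(Y_t-\mu)_S.\tag{5}$$

*Proof.* (a) Suppose run $i$ adds alternative $a$ to a seed on which $S$, possibly empty, has been run. Standardize its output by its conditional mean and conditional standard deviation $\sigma_{a|S}$. The result $\xi_i$ is $N(0,1)$ given the past. Replacing $\mu$ by $\mu+d$ shifts its conditional mean by

$$b_i^\top d=(d_a-\Sigma_{aS}\Sigma_S^{-1}d_S)/\sigma_{a|S}.$$

The Schur complement formula gives $(b_i^\top d)^2=q_{S\cup\{a\}}(d)-q_S(d)$, with $q_\emptyset=0$. Summing over runs,

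$$\ell_n(\mu+d,\Sigma)=d^\top\sum_ib_i\xi_i-\frac12\sum_SN_Sq_S(d).\tag{6}$$

The vectors $b_i$ are predictable and take finitely many values. Each coordinate of $\sum_ib_i\xi_i$ is therefore sub-Gaussian with variance parameter $O(n)$, and is $o(n)$ by the Borel–Cantelli lemma.

(b) The law $N(\mu+d,\Sigma+dd^\top)$ is the mixture of $N(\mu+Ud,\Sigma)$ over $U\sim N(1,1)$. The likelihood ratio of the seed is thus $\mathbb E_U\exp(Uz-U^2q/2)$, whose logarithm is (5). ∎

A *group policy* chooses a set for each new seed, using earlier seeds and a rule that does not depend on $n$. It runs that whole set and never returns to the seed. It halts when the next set does not fit in the budget.

**Theorem 1** Let the covariances be unknown. Suppose that under a group policy, almost surely, $N_S/n\to p_S$ for all $S$, where $p$ is a fixed allocation, and sets with $p_S=0$ are used finitely often. Then, almost surely,

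$$-\lim_{n\to\infty}\frac1n\log PFS_n=\mathscr R(p).$$

*Proof.* Each set is chosen before its seed is observed. The successive observations of a set $S$ are therefore independent $N(\mu_S,\Sigma_S)$. In (5) we have $z\sim N(0,q)$, so that term has mean $-\frac12\log(1+q)$. Apply the strong law and Lemma 1 along a minimizing sequence of shifts in (4). This gives $\limsup-n^{-1}\log PFS_n\le\mathscr R(p)$.

For the other direction, set aside finitely many seeds, including all those whose set has $p_S=0$. Let $\ell_n^+$ be the log-likelihood ratio of the remaining seeds. For $p_S>0$, let $\bar Y_S$ and $\hat\Sigma_S$ be the maximum likelihood estimates from the remaining seeds with set $S$, whose number we still denote by $N_S$.

Given the mean $\mu_S+d_S$, the likelihood of these seeds is maximized by the covariance $\hat\Sigma_S+uu^\top$, where $u=\bar Y_S-\mu_S-d_S$. The resulting log-likelihood is below its unconstrained maximum by

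$$\frac{N_S}{2}\log(1+u^\top\hat\Sigma_S^{-1}u).$$

Since $(\bar Y_S,\hat\Sigma_S)\to(\mu_S,\Sigma_S)$, the unconstrained maximum exceeds the log-likelihood at $\theta$ by $o(n)$. Also, $(1+u^\top\hat\Sigma_S^{-1}u)/(1+q_S(d))\to1$ uniformly in $d$. Consequently,

$$\sup_{d\in\mathscr D,\ \Sigma'}\ell_n^+(\mu+d,\Sigma')\le-n\mathscr R(p)+o(n).\tag{7}$$

The likelihood ratio of the seeds set aside has a finite $\Pi$-integral. Indeed, this integral has expectation one for each of the countably many finite collections of entries. Together with $\log Z_n=o(n)$, (7) gives $PFS_n\le\mathbb P_n(\mu'-\mu\in\mathscr D)\le e^{-n\mathscr R(p)+o(n)}$. ∎

When $p$ is supported on singletons, $\mathscr R(p)$ reduces to (2). We next turn to arbitrary policies. Define

$$R_a\triangleq\Delta_a^2(\Sigma^{-1})_{aa},\qquad K\triangleq\sum_{a\in\mathscr A}\frac{2}{1+\log(1+R_a)}.$$

Here $R_a$ is the squared gap of $a$ divided by its variance conditional on all other outputs of the seed.

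**Theorem 2** Under any policy, with known or unknown covariances, almost surely,

$$\limsup_{n\to\infty}-\frac1n\log PFS_n\le\frac1{T^0}.$$

With unknown covariances, the left side is also at most $1/K$.

*Proof.* Choose a subsequence that realizes the upper limit and along which $N_S/n\to p_S$ for all $S$. Then $\sum_S|S|p_S\le1$. By Lemmas 1 and 2(a), the upper limit is at most $\frac12\sum_Sp_Sq_S(d)$ for every $d\in\mathscr D$. It is therefore at most $1/T^0$.

For the second claim, use Lemma 2(b) with $d=\Delta_ae_a$, where $e_a$ is a coordinate vector. Seeds without $a$ contribute zero. Each of the $n_a$ seeds with $a$ contributes at least $-\frac12(1+\log(1+R_a))$, whatever its outputs. Since $\sum_an_a\le n$, some $a\in\mathscr A$ has $\frac12n_a(1+\log(1+R_a))\le n/K$. Lemma 1 completes the proof. ∎

## 4 SAMPLE ALLOCATION UNDER UNKNOWN COVARIANCES

Maximizing $\mathscr R(p)$ involves exponentially many variables and a non-convex inner problem. We proceed in three steps. We factor the covariance matrix of the comparisons, use the factors to bound $T^0$ from both sides, and then pass to unknown covariances.

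First, let $B$ be the matrix with rows $(e_a-e_{a^*})^\top/\Delta_a$, $a\in\mathscr A$. Then $\mathscr D=\{d:\max_a(Bd)_a\ge1\}$. Put

$$G\triangleq B\Sigma B^\top,\qquad g\triangleq\max_{a\in\mathscr A}G_{aa}=\max_{a\in\mathscr A}\frac{\operatorname{Var}(Y_{at}-Y_{a^*t})}{\Delta_a^2}.$$

The matrix $G$ is positive definite. Define

$$H\triangleq\min\{\operatorname{tr}(GX^{-1}):\ X\succ0,\ X_{aa}=1\text{ for all }a\in\mathscr A\}.\tag{8}$$

The following facts are essentially those in Denisov et al. (2022). We include the short proof.

**Lemma 3** Problem (8) has a unique minimizer $C$, which is continuous in $G$. It is the only positive definite correlation matrix for which

$$G=C\Lambda C\quad\text{with }\Lambda=\operatorname{diag}(\lambda_a).$$

Moreover, $\lambda_a>0$, $H=\sum_a\lambda_a$, and $g\le H\le\operatorname{tr}G$.

*Proof.* The second derivative of the objective in a symmetric direction $E\ne0$ is $2\operatorname{tr}(GX^{-1}EX^{-1}EX^{-1})>0$. The feasible set is convex and bounded. The objective tends to infinity as $X$ becomes singular, locally uniformly in $G$. This gives existence, uniqueness and continuity.

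A feasible $C$ is optimal exactly when the gradient $-C^{-1}GC^{-1}$ has zero off-diagonal entries. This is the stated factorization, and $\Lambda=C^{-1}GC^{-1}\succ0$. The optimal value is $\operatorname{tr}(C\Lambda)=\sum_a\lambda_a$. Finally, $G_{aa}=\sum_b\lambda_bC_{ab}^2\le H$, and the choice $X=I$ gives $H\le\operatorname{tr}G$. ∎

Second, we turn the factorization into weights on groups. Let $W\triangleq\Lambda^{1/2}C\Lambda^{1/2}$, so that

$$W\succ0,\qquad W^2=\Lambda^{1/2}G\Lambda^{1/2},\qquad W_{aa}=\lambda_a.$$

For nonempty $A\subseteq\mathscr A$, define

$$\nu_A\triangleq\frac2\pi\int_0^\infty\frac{\det\big(s^{-2}(W^2)_A\big)}{\det(I+s^{-2}W^2)}\,ds,\qquad V\triangleq\sum_{A\ne\emptyset}\nu_A.\tag{9}$$

The integrand is the probability of $A$ under the DPP with likelihood kernel $s^{-2}W^2$. It is positive, at most one, and $O(s^{-2})$ at infinity, locally uniformly in $W$. Hence $\nu_A$ is positive, finite and continuous in $G$.

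**Lemma 4** The weights (9) have the following properties.

1. $\sum_A\nu_A\,x_A^\top G_A^{-1}x_A=x^\top C^{-1}x$ for every $x\in\mathbb R^{\mathscr A}$.
2. $\sum_{A\ni a}\nu_A=\lambda_a$ for every $a$, and so $\sum_A|A|\nu_A=H$.
3. $V\le\min\{H,2\sqrt{Hg/\pi}\}$.

*Proof.* Fix $s$, and write $L=s^{-2}W^2$ and $\pi_s(A)=\det L_A/\det(I+L)$. Every square matrix $M$ satisfies $\sum_A\det M_A=\det(I+M)$, where the empty minor is one. Apply this to $M=L+\varepsilon yy^\top$ and differentiate at $\varepsilon=0$ to get

$$\sum_{A\ne\emptyset}\pi_s(A)\,y_A^\top L_A^{-1}y_A=y^\top(I+L)^{-1}y.$$

Take $y=\Lambda^{1/2}x$ and divide by $s^2$. Because $\Lambda$ is diagonal, this becomes

$$\sum_{A\ne\emptyset}\pi_s(A)\,x_A^\top G_A^{-1}x_A=y^\top(s^2I+W^2)^{-1}y.$$

Diagonalizing $W$ shows that $\frac2\pi\int_0^\infty(s^2I+W^2)^{-1}ds=W^{-1}$. Since $y^\top W^{-1}y=x^\top C^{-1}x$, Property 1 follows.

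By the same expansion and Cramer's rule, the sets that omit $a$ have total probability $((I+L)^{-1})_{aa}$. Those that contain $a$ thus have probability $(W^2(s^2I+W^2)^{-1})_{aa}$. Integrating against $\frac2\pi ds$ gives $W_{aa}=\lambda_a$, which is Property 2.

Property 2 implies $V\le H$. Let $F^2=\operatorname{tr}W^2=\sum_a\lambda_aG_{aa}\le Hg$. Since $\det(I+L)\le e^{\operatorname{tr}L}$,

$$V\le\frac2\pi\int_0^\infty\big(1-e^{-F^2/s^2}\big)\,ds=\frac{2F}{\sqrt\pi}.\qquad∎$$

**Theorem 3** The optimal cost under known covariances satisfies

$$2H\le T^0\le2H+2V.$$

*Proof.* For $a\in\mathscr A$, let $d^a=\Sigma B^\top G^{-1}Ce_a$. Then $Bd^a=Ce_a$ has $a$-th entry one, so $d^a\in\mathscr D$. Using $C\Lambda C=G$,

$$\sum_a\lambda_ad^a(d^a)^\top=\Sigma B^\top G^{-1}B\Sigma\preceq\Sigma,$$

because $\Sigma^{1/2}B^\top G^{-1}B\Sigma^{1/2}$ is an orthogonal projection. Restrict this inequality to $S$ and take the trace against $\Sigma_S^{-1}$. We obtain

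$$\sum_a\lambda_aq_S(d^a)\le|S|\qquad\text{for every }S.\tag{10}$$

Averaging over the shifts $d^a$ with weights $\lambda_a/H$ gives $\mathscr R^0(p)\le1/(2H)$ for every allocation. This is the lower bound.

For the upper bound, let $d\in\mathscr D$ and $x=Bd$. In (3), restrict $c$ to combinations of the rows of $B$ indexed by $A$. This gives

$$q_{A\cup\{a^*\}}(d)\ge x_A^\top G_A^{-1}x_A.\tag{11}$$

By Property 1, the Cauchy–Schwarz inequality and $C_{aa}=1$,

$$\sum_A\nu_Aq_{A\cup\{a^*\}}(d)\ge x^\top C^{-1}x\ge\max_ax_a^2\ge1.\tag{12}$$

Give the set $A\cup\{a^*\}$ the weight $2\nu_A$. These weights cost $\sum_A2\nu_A(|A|+1)=2H+2V$. After normalization, (12) gives $\mathscr R^0\ge1/(2H+2V)$. ∎

The two constructions match except for the runs of $a^*$. The runs of the other alternatives cost exactly $2H$, which is the lower bound for the whole problem. Inequality (10) is similar in form to the information trace bound of Gill and Massar (2000) in quantum estimation.

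Third, we pass to unknown covariances. Seeds on which all alternatives are run rule out large shifts, and for small shifts the logarithm in (4) is nearly linear.

**Theorem 4** Let weights $w_S\ge0$ satisfy $\frac12\sum_Sw_Sq_S(d)\ge1$ for all $d\in\mathscr D$, and let $T=\sum_S|S|w_S$. Add one to the weight of the full set $\{1,\dots,k\}$ and divide all weights by $T+k$. The resulting allocation has $\mathscr R(p)\ge1/(T+k)$. In particular,

$$T^0\le\frac1{\max_p\mathscr R(p)}\le T^0+k.\tag{13}$$

*Proof.* Fix $d\in\mathscr D$ and let $Q=d^\top\Sigma^{-1}d>0$. Since $q_S(d)\le Q$, concavity gives $\log(1+q_S(d))\ge q_S(d)\log(1+Q)/Q$. Therefore

$$\frac12\sum_Sw_S\log(1+q_S(d))+\frac12\log(1+Q)\ge\Big(\frac1Q+\frac12\Big)\log(1+Q)\ge1,$$

where the last step uses $\log(1+Q)\ge2Q/(2+Q)$. For (13), apply this to $T^0$ times a maximizer of $\mathscr R^0$, and note that $\mathscr R\le\mathscr R^0$. ∎

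Applying Theorem 4 to (12) yields the *determinantal allocation*

$$p^{\det}_{A\cup\{a^*\}}\triangleq\frac{2\nu_A+\mathbb I(A=\mathscr A)}{2H+2V+k},\qquad\emptyset\ne A\subseteq\mathscr A,\tag{14}$$

with zero weight on all other sets.

By Property 2, alternative $a\in\mathscr A$ receives runs in proportion to $2\lambda_a+1$. If outputs are independent and $\sigma_{a^*}\to0$, then $\lambda_a\to\sigma_a^2/\Delta_a^2$, the OCBA weight. In that limit, $2\lambda_a+1$ consists of the first two terms of the small-gap expansion of $2/\log(1+\Delta_a^2/\sigma_a^2)$. Thus the diagonal factor in $G=C\Lambda C$ extends the ratios of Section 2.1 to CRN.

Neither additive term can be dropped.

- Let $k=2$, with equal variances and nonnegative correlation, so that $H=V=g$. The shift that moves both means to their midpoint has $q_S(d)\le|S|/(2g)$ for all $S$. Hence $T^0=2H+2V$.
- Let $\Sigma$ be diagonal. The shifts $\Delta_ae_a$ give $1/\max_p\mathscr R(p)\ge\sum_{a\in\mathscr A}2/\log(1+\Delta_a^2/\sigma_a^2)$, while $T^0\to\sum_{a\in\mathscr A}2\sigma_a^2/\Delta_a^2$ as $\sigma_{a^*}\to0$. The difference of these sums tends to $k-1$ as the gaps shrink.

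The gain over pairwise reasoning can be large. Charging each alternative for its own comparison with $a^*$ gives a cost of order $\operatorname{tr}G$. Suppose instead that a few factors drive the differences, so that $G=G_0+E$ with $G_0,E\succeq0$ and $\operatorname{rank}G_0\le r$. Subadditivity of the trace of the square root and the Cauchy–Schwarz inequality give $H=\operatorname{tr}W\le\sqrt{rHg}+\sqrt{H\operatorname{tr}E}$. Hence

$$H\le\big(\sqrt{rg}+\sqrt{\operatorname{tr}E}\big)^2.$$

For example, if $r=1$, $\operatorname{tr}E\le g$, and every $G_{aa}$ equals $g\ge k$, then $2H+2V+k\le17g$, whereas $\operatorname{tr}G=(k-1)g$.

## 5 SEQUENTIAL AND SINGLE-STREAM IMPLEMENTATIONS

### 5.1 Learning the Allocation

Consider the following group policy.

1. Run all alternatives on seeds $1,\dots,k+1$ and on every seed whose index is a perfect square.
2. Before any other seed, compute the sample mean $\hat\mu$ and sample covariance $\hat\Sigma$ from the earlier seeds on which all alternatives were run.
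3. Evaluate (14) at $(\hat\mu,\hat\Sigma)$. Draw a set with probability proportional to its weight, and run it on the new seed.

Step 3 does not require listing subsets. By (9), $\nu_A=c_{|A|}\det((W^2)_A)$, where

$$c_j=\frac2\pi\int_0^\infty\frac{s^{2(k-1-j)}}{\det(s^2I+W^2)}\,ds.$$

The total of $\nu_A$ over sets of size $j$ is $c_j$ times the $j$-th elementary symmetric polynomial of the eigenvalues of $W^2$. Given its size, $A$ follows a fixed-size DPP, which can be sampled after one eigendecomposition (Kulesza and Taskar 2012).

**Theorem 5** Let the covariances be unknown. For every $(\mu,\Sigma)$ with $\Sigma\succ0$ and a unique best alternative, the procedure above satisfies, almost surely,

$$-\lim_{n\to\infty}\frac1n\log PFS_n=\mathscr R(p^{\det})\ge\frac1{2H+2V+k}.$$

No policy has a rate above $1/\max\{2H,K\}$. In particular, no policy improves on the procedure by a factor larger than

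$$1+\min\Big\{1,\ 2\sqrt{\frac g{\pi H}}\Big\}+\min\Big\{\frac k{2H},\ 1+\log\big(1+\max_aR_a\big)\Big\}.\tag{15}$$

*Proof.* The complete seeds form an infinite independent $N(\mu,\Sigma)$ sample. Almost surely, $\hat\Sigma$ is positive definite and $\hat\mu$ has a unique maximum at each step, and $(\hat\mu,\hat\Sigma)\to(\mu,\Sigma)$. The estimated best is eventually $a^*$. From then on, only sets in the support of $p^{\det}$ are drawn.

By Lemma 3 and the continuity of (9), the probability of drawing $S$ converges to $p^{\det}_S/\sum_{S'}p^{\det}_{S'}$. The forced seeds have density zero. The strong law for bounded martingale differences then gives the same limit for the frequency of $S$ among seeds, so $N_S/n\to p_S^{\det}$. Theorems 1 and 4 give the first claim, and Theorems 2 and 3 give the second.

The ratio of the two bounds is at most $1+V/H+k/\max\{2H,K\}$. Now use Property 3 of Lemma 4 and $k\le2(k-1)$. ∎

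The factor (15) tends to one along any sequence of problems with $g/H\to0$ and $k/H\to0$. These are hard problems in which no single comparison dominates the cost. The factor is at most three whenever $H\ge k/2$.

The same quantities govern fixed-confidence R&S. Call a procedure $\delta$-correct if it stops and selects the best with probability at least $1-\delta$ on every instance with $\Sigma\succ0$ and a unique best. Let $\tau_\delta$ be its number of runs.

**Corollary 1** Every $\delta$-correct procedure has $\mathbb E\tau_\delta\ge2H\log(1/(2.4\delta))$. The sampling rule above admits a $\delta$-correct stopping rule with

$$\limsup_{\delta\to0}\frac{\tau_\delta}{\log(1/\delta)}\le2H+2V+k\qquad\text{almost surely.}$$

*Proof.* We may assume $\mathbb E\tau_\delta<\infty$. The standard change-of-measure inequality (Kaufmann et al. 2016) gives $-\mathbb E\ell_{\tau_\delta}(\theta')\ge\log(1/(2.4\delta))$ whenever $\theta'$ has a different best alternative. By (6) and optional stopping, $\frac12\sum_S\mathbb E[N_S]q_S(d)\ge\log(1/(2.4\delta))$ for a dense set of $d\in\mathscr D$, and hence for all of them. Average over the shifts $d^a$ and use (10).

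For the second claim, use a mixture likelihood ratio test (Wasserman et al. 2020). After each seed, stop and select $b$ if

$$Z_n\ge\delta^{-1}\sup\{e^{\ell_n(\theta')}:\ b\text{ is not the unique best under }\theta'\}.$$

The true parameter cancels from this condition. A false selection implies that the martingale $Z_n$ reaches $1/\delta$, which has probability at most $\delta$ by Ville's inequality.

In (7), include the first $k+1$ seeds among those set aside. Their scatter matrix is positive definite. If $\varepsilon$ is the smallest eigenvalue of $\Sigma'$, the likelihood of the $m$ entries set aside is therefore at most $\varepsilon^{-m/2}e^{-c/\varepsilon}$ for some $c>0$. This is bounded in $\theta'$, so (7) also holds for $\ell_n$. Since $\log Z_n=o(n)$, the condition holds for $b=a^*$ once $n\mathscr R(p^{\det})-o(n)\ge\log(1/\delta)$. ∎

### 5.2 A Single Stream of Seeds

In practice, CRN is usually implemented by running alternative $a$ on the first $n_a$ seeds of one stream. This corresponds to an allocation supported on nested sets. The next result shows that this restriction changes the bound by at most a universal factor.

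We use the sparsification theorem of Cohen et al. (2016), with accuracy $1/2$. There is a universal constant $c_0$ with the following property. If vectors $z_a$ satisfy $\sum_az_az_a^\top\preceq I$ and $\sum_a|z_a|^2\le r$, with $r\ge1$, then there are weights $u_a\ge0$, at most $c_0r$ of them nonzero, such that $\|\sum_a(u_a-1)z_az_a^\top\|\le1/2$ in operator norm.

**Theorem 6** There is a universal constant $c$ such that every instance has an allocation supported on nested sets with $\mathscr R(p)\ge1/(cH+k)$.

*Proof.* Let $P_A$ be the orthogonal projection onto the span of $\{We_a:a\in A\}$. For $x=Bd$, put $h=W^{-1}\Lambda^{1/2}x$. Then

$$|P_Ah|^2=x_A^\top G_A^{-1}x_A,\qquad h^\top Wh=x^\top C^{-1}x.\tag{16}$$

For $0<s\le\|W\|$, let $z_a=(W^2+s^2I)^{-1/2}We_a$. Then $\sum_az_az_a^\top=W^2(W^2+s^2I)^{-1}\preceq I$, and its trace $\rho(s)$ is at least $1/2$. The sparsification theorem gives weights supported on a set $A(s)$ with $|A(s)|\le2c_0\rho(s)$. If $P_{A(s)}v=0$, then $(W^2+s^2I)^{1/2}v$ is orthogonal to $z_a$ for all $a\in A(s)$. Testing the norm bound on this vector gives $|Wv|^2\le\frac12(|Wv|^2+s^2|v|^2)$. Thus

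$$P_{A(s)}v=0\quad\Longrightarrow\quad|Wv|\le s|v|.\tag{17}$$

Let $s_j=4^{-j}\|W\|$, $A_0=\emptyset$ and $A_j=A(s_1)\cup\dots\cup A(s_j)$. By (17), $A_1\ne\emptyset$, and $A_J=\mathscr A$ once $s_J$ is below the smallest eigenvalue of $W$. Write $h=\sum_{j=1}^Jh_j$ with $h_j=(P_{A_j}-P_{A_{j-1}})h$. Then $|Wh_j|\le s_{j-1}|h_j|$, and so

$$|h_i^\top Wh_j|\le\min\{s_{i-1},s_{j-1}\}|h_i||h_j|=2^{-|i-j|}\sqrt{s_{i-1}s_{j-1}}\,|h_i||h_j|.$$

Since $\sum_{l\in\mathbb Z}2^{-|l|}=3$,

$$h^\top Wh\le3\sum_js_{j-1}|h_j|^2\le12\sum_js_j|P_{A_j}h|^2.$$

By (11), (12) and (16), the weights $24s_j$ on the nested sets $A_j\cup\{a^*\}$ satisfy the hypothesis of Theorem 4. Their cost is at most

$$48\sum_js_j|A_j|\le64\sum_js_j|A(s_j)|\le128c_0\sum_js_j\rho(s_j).$$

Each eigenvalue $\omega$ of $W$ contributes at most $\sum_j\min\{s_j,\omega^2/s_j\}\le8\omega/3$ to the last sum, and $\operatorname{tr}W=H$. Adding the full set preserves nesting, so Theorem 4 completes the proof. ∎

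## 6 CONCLUSION

This paper studies R&S with CRN for normal outputs with an unknown, nonsingular covariance matrix. The factorization $G=C\Lambda C$ supplies both a lower bound for every adaptive policy and an explicit determinantal allocation. The optimal cost lies between $\max\{2H,K\}$ and $2H+2V+k$, and a sequential procedure meets the upper bound without knowing any parameters. Learning the whole covariance matrix costs at most one extra run of each alternative for each factor $e$ by which the PFS is reduced.

The results are asymptotic in the budget. They identify the optimal rate to first order when $H$ dominates $k$ and $g$, and within the factor (15) otherwise. The exact optimum outside that regime, non-normal outputs, and performance at small budgets remain open.
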